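# Global and Accelerated Convergence of the Variational Quantum Eigensolver for Mixed Reference States at Any Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

In the product-unitary model of the Variational Quantum Eigensolver (VQE), Riemannian gradient descent (RGD) trains $N$ unconstrained unitary layers. Qin proved that, for a pure reference state and an initial energy within half a spectral gap of the optimum, RGD reaches accuracy $\epsilon$ in $O(N\kappa^2\log(1/\epsilon))$ iterations, where $\kappa$ is the inverse relative gap. We extend this theorem to every reference density matrix and improve its initialization condition, its depth dependence and its rate. First, a Temple-type inequality for mixed states shows that a constant step size needs $O(\kappa\log(1/\epsilon))$ iterations at every depth, on an energy basin that cannot be enlarged in general. Second, we construct step sizes, fixed in advance, for which RGD with finitely many tiny random perturbations converges with high probability from every initialization. For fixed reference weights and dimension $D$, it needs $O(\sqrt\kappa\,\mathrm{polylog}(\kappa)\log D+\sqrt\kappa\log(1/\epsilon))$ iterations, again at every depth. The method uses neither momentum nor line search. The results cover weighted subspace-search VQE, where an RGD step is no longer a polynomial filter of the Hamiltonian.

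## 1 Introduction

The VQE [1] searches for low-energy states of a Hamiltonian $H\in\mathbb C^{D\times D}$ by optimizing a circuit applied to a reference state $\rho_0$. A pure reference state targets the ground state. A weighted mixture of orthogonal states targets several low-lying eigenstates at once, as in subspace-search VQE [3] and the ensemble variational principle [4]. To study such problems without committing to an ansatz, Qin [2] considers
$$
g(U_1,\dots,U_N)=\operatorname{tr}\big(HU_1\cdots U_N\,\rho_0\,U_N^\dagger\cdots U_1^\dagger\big),\qquad U_h\in\mathcal U(D). \tag{1}
$$

The main convergence result of that work [2, Theorem 3] assumes that $\rho_0$ is pure and that the initial energy exceeds the minimum by at most $\Delta_1/2$, where $\Delta_1$ is the spectral gap. For step sizes $\mu\le 1/((8N+1)\|H\|)$, each RGD iteration then multiplies the error by at most $1-\Delta_1^2\mu/(32\|H\|)$. The guarantee is thus local, linear in the depth and quadratic in $\|H\|/\Delta_1$.

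Other relevant analyses concern a single factor. They can be grouped as follows.

- **Analyses of the energy objective.**
  - *Pure states.* Constant-step RGD on the sphere converges from any nonzero ground-state overlap, at a rate linear in the gap [5]. A fidelity guarantee for a circuit implementation is given in [6]. Here each step applies a linear polynomial in $H$ to the state [7], which permits the design of polynomial filters [8]. Conjugate directions are studied numerically in [9].
  - *Equal weights.* For RGD on the Grassmannian, an explicit linear rate is known under a condition on the initial distance [10]. Momentum gives acceleration from a warm start [11].
  - *General weights.* The gradient flow is Brockett's double-bracket flow [12]. Discrete versions converge asymptotically [13, 14], and the eventual convergence to a critical point is linear [15]. These results do not bound the time spent near saddle points.
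- **General-purpose analyses.**
  - *Escaping saddles.* Perturbed gradient descent [16, 17] finds an $\epsilon$-approximate second-order critical point in $\widetilde O(\epsilon^{-2})$ iterations, or $\widetilde O(\epsilon^{-7/4})$ with momentum [18]. Excluding a saddle of curvature $-1/\kappa$ requires $\epsilon\approx\kappa^{-2}$, so these bounds scale as $\kappa^4$ and $\kappa^{7/2}$.
  - *Long steps.* Predetermined step sizes accelerate gradient descent on quadratics [19–21], on convex functions [22], and on manifolds under convexity assumptions [23]. The objective (1) is not convex.

Mixed reference states therefore fall outside the tools that give sharp global rates. Our contributions are the following.

- **Local convergence:** For every $\rho_0$, Theorem 1 gives a linear rate that is independent of $N$ and linear in the gap. For pure states, it doubles the energy basin of [2].
- **Global acceleration:** For every $\rho_0$, Theorem 2 removes the initialization condition and lowers the exponent of $\kappa$ to $1/2$. This is our main result. To our knowledge, no global bound of this order was known for Riemannian first-order methods with unequal weights, even with momentum.

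**Notation:** We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $[A,B]=AB-BA$. For polynomials, $\|p\|_\infty=\max_{[0,1]}|p|$. The letter $C$ denotes an absolute constant that may change between occurrences. We often use that $\|[A,Z]\|_F\le\|Z\|_F$ whenever $0\preceq A\preceq I$.

## 2 Landscape Analysis for Mixed Reference States

### 2.1 Product-Unitary Formulation

Let $E_1\le\dots\le E_D$ and $v_1\ge\dots\ge v_D$ be the eigenvalues of $H$ and $\rho_0$. We assume that neither matrix is a multiple of $I$, since otherwise $g$ is constant. The minimum of (1) is $g^\star=\sum_i v_iE_i$.

For $1\le m<D$, let $\Delta_m$ be the smallest positive value of $\sum_{i\in S}E_i-\sum_{i\le m}E_i$ over index sets $S$ of size $m$. Thus $\Delta_1$ is the usual spectral gap, and $\Delta_m=E_{m+1}-E_m$ whenever this difference is positive. Given a bound $\Gamma\ge E_D-E_1$, for example $2\|H\|$, define
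$$
\Delta=\min_{m:\,v_m>v_{m+1}}(v_m-v_{m+1})\Delta_m,\qquad L=\Gamma(v_1-v_D),\qquad \kappa=\frac L\Delta\ge1 .
$$
Two further parameters depend only on the reference state:
$$
r=\#\{i:v_i>v_D\},\qquad \chi=\max_{m:\,v_m>v_{m+1}}\frac{v_1-v_D}{v_m-v_{m+1}} .
$$
A pure state has $r=\chi=1$ and $\Delta=\Delta_1$. Equal weights on $r<D$ states give $\chi=1$, and weights proportional to $r,r-1,\dots,1$ give $\chi=r$.

We use the iteration of [2], including its normalization of the gradient, and allow the step size to vary:
$$
U_h^{t}=\operatorname{polar}\big(U_h^{t-1}-\mu_t\operatorname{grad}_{U_h}g\big),\qquad \operatorname{grad}_{U_h}g=\tfrac12\big(\nabla_h-U_h\nabla_h^\dagger U_h\big). \tag{2}
$$
Here $\operatorname{polar}(A)=A(A^\dagger A)^{-1/2}$ and $\nabla_h=(U_1\cdots U_{h-1})^\dagger HU_1\cdots U_N\rho_0(U_{h+1}\cdots U_N)^\dagger$. All layers are updated simultaneously. We write
$$
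\mu_t=\frac{2\eta_t}{NL},\qquad \mathcal E_t=g(U_1^t,\dots,U_N^t)-g^\star .
$$

Our analysis follows the rotated Hamiltonian. With $U=U_1\cdots U_N$, put
$$
X=\frac{U^\dagger HU-E_1I}{\Gamma},\qquad W=\frac{\rho_0-v_DI}{v_1-v_D},\qquad \Omega=[X,W].
$$
The eigenvalues $x_1\le\dots\le x_D$ of $X$ and $w_1\ge\dots\ge w_D$ of $W$ lie in $[0,1]$, and $\|W\|_F\le\sqrt r$. The normalized error is
$$
\varepsilon(X)=\operatorname{tr}(WX)-\sum_iw_ix_i=\frac{g-g^\star}{L}.
$$

**Lemma 1.** *One iteration of (2) with normalized step $\eta$ maps*
$$
X\mapsto e^{\Theta}Xe^{-\Theta},\qquad \Theta=N\operatorname{artanh}(\eta\Omega/N). \tag{3}
$$
*That is, $\Theta$ is obtained from $\Omega$ by replacing each eigenvalue $\mathrm i\omega$ by $\mathrm iN\arctan(\eta\omega/N)$.*

Appendix A contains the proof. Once the step is divided by $N$, the depth affects only terms of order three and higher in $\Theta$.

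### 2.2 Local Convergence Analysis

The next inequality controls the gradient throughout the sublevel set $\{g-g^\star<\Delta\}$. For a pure state it is Temple's inequality [24].

**Lemma 2.** *At every point, $\frac12\|\Omega\|_F^2\ge\varepsilon\,(1/\kappa-\varepsilon)$.*

**Theorem 1.** *Let $\rho_0$ be any density matrix and $N\ge1$. Run (2) with a constant $\eta\in(0,2)$, and let $\alpha=\eta(2-\eta)(1-\eta^2/12)$. If $\mathcal E_0<\Delta$, then for all $t\ge0$,*
$$
\mathcal E_{t+1}\le\Big(1-\alpha\,\frac{\Delta-\mathcal E_t}{L}\Big)\mathcal E_t,\qquad \mathcal E_t\le\Big(1+\frac\alpha\kappa\Big)^{-t}\frac{\mathcal E_0}{1-\mathcal E_0/\Delta}. \tag{4}
$$

Both statements are proved in Appendix B. The choice $\eta=1$ gives $\alpha=11/12$ at every depth.

Under the hypotheses of [2, Theorem 3], taking $\Gamma=2\|H\|$ gives $\eta\le1/8$. The first bound in (4) then yields the factor $1-0.46N\mu\Delta_1$ in place of $1-\mu\Delta_1^2/(32\|H\|)$. The loss with depth in the earlier bound is therefore not a property of the iteration.

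**Sharpness.** Rotate a minimizer by an angle $\vartheta$ in the plane of eigenvectors $i<j$, and put $q=(w_i-w_j)(x_j-x_i)$. Then $\varepsilon=q\sin^2\vartheta$, and (3) becomes
$$
\vartheta\mapsto\vartheta-N\arctan\frac{\eta q\sin2\vartheta}{2N}. \tag{5}
$$
Some pair has $q=1/\kappa$ whenever $H$ is nondegenerate or $\rho_0$ is proportional to a projector. In these cases Lemma 2 holds with equality along the rotation. The point $\vartheta=\pi/2$ is stationary with error exactly $\Delta$, so the condition $\mathcal E_0<\Delta$ cannot be relaxed.

Near $\vartheta=0$ the error factor is $(1-\eta q)^2$. If $\Gamma=E_D-E_1$, the pair $(1,D)$ has $q=1$ and is unstable for $\eta>2$. A constant step therefore cannot improve the order of $\kappa$ in (4).

## 3 Convergence from Arbitrary Initialization

### 3.1 Stable Blocks of Step Sizes

Acceleration requires long steps, and long steps amplify the nonlinear terms in (3). We group the steps into blocks that keep this amplification small.

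A *block* is a finite sequence $(\eta_1,\dots,\eta_m)$ of positive numbers. Its *length* is $m$ and its *total* is $\tau=\sum_i\eta_i$. Define
$$
p_{s,t}(x)=\prod_{s<i\le t}(1-\eta_ix),\qquad p=p_{0,m},\qquad \operatorname{gain}=\max_{t\le m}\sum_{s=1}^t\eta_s\|p_{s,t}\|_\infty .
$$
For $M\ge1$, the block is *$M$-stable* if
$$
\|p_{0,t}\|_\infty\le1\ \text{ for all }t,\qquad \operatorname{gain}\le M\tau,\qquad p(x)^2\le\frac1{1+2\tau x}\ \text{ on }[0,1]. \tag{6}
$$
Any block of equal steps $\eta\le1$ is $1$-stable, but its length is at least $\tau$. A length of order $\sqrt\tau$ is possible.

**Lemma 3.** *Let $n_*$ be a power of two. There are $M\le C\log^2(2n_*)$ and explicit $M$-stable blocks $\mathsf G_n$, $n=1,2,4,\dots,n_*$, with length at most $8n$ and total in $[2n^2,4n^2]$.*

The construction, given in Appendix D, inserts short damping blocks into the Chebyshev ordering of Lebedev and Finogenov [20]; see also [21]. The gain condition parallels the internal stability of Runge–Kutta–Chebyshev methods [25]. We use Lemma 3 as a tool and claim no novelty for it.

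### 3.2 Global Convergence Analysis

Fix a target $K\ge1$ and a failure probability $\delta\in(0,1)$, and let $\ell=\log(DK\chi/\delta)$. Let $n_*$ be the smallest power of two with $n_*^2\ge K$, and take $M$ from Lemma 3. Set
$$
\nu=\frac{c_1}{M^4r\chi^6},\quad \sigma=\frac{\nu}{256r^2},\quad \theta=\frac{c_2^2\sigma^3}{\chi^2},\quad \zeta=\frac{e^{-\ell}\theta}{16K},\quad J=1+\Big\lceil\frac{c_3\ell}\sigma\Big\rceil,\quad Q=\Big\lceil\frac\nu\theta\Big\rceil. \tag{7}
$$
The absolute constants are chosen in order: $c_1$ small, $c_2$ small, and $c_3$ large.

Let $4^{-j_0}$ be the largest power of four not exceeding $\nu/(2r)$, and consider the list of blocks
$$
(4^{-j_0}),\ (4^{1-j_0}),\ \dots,\ (1),\ \mathsf G_1,\ \mathsf G_2,\ \mathsf G_4,\ \dots,\ \mathsf G_{n_*}. \tag{8}
$$
The method has two phases.

1. For each block in (8) except the last, run $Q$ *rounds*. A round first replaces $U_N$ by $U_Ne^{\Xi}$, where $\Xi$ is drawn independently and uniformly from the skew-Hermitian matrices with $\|\Xi\|_F\le\zeta$. It then runs (2) through $J$ copies of the block.
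2. Run (2) through copies of $\mathsf G_{n_*}$ indefinitely, without perturbations.

The normalized steps and the perturbation times depend only on $(D,r,\chi,K,\delta)$.

**Theorem 2.** *Let $\rho_0$ be any density matrix, let $N\ge1$, and let the initial layers be arbitrary. The first phase has*
$$
T_0\le C\,(r\chi\log 2K)^{25}\,\sqrt K\,\log\frac{DK\chi}{\delta}
$$
*iterations. With probability at least $1-\delta$, the following hold for all $t\ge T_0$.*

1. ***(Gap-free accuracy.)*** *The error satisfies $\mathcal E_t\le L/K$.*
2. ***(Accelerated linear rate.)*** *If $K\ge\kappa$, then*
$$
\mathcal E_t\le\frac LK\exp\Big(-\frac{t-T_0}{120\sqrt K}\Big).
$$

Appendix C contains the proof. Its main point is that every Hermitian matrix commuting with $W$ is a fixed point of (3), whatever its spectrum. Near such a matrix, a stable block of total $\tau$ is almost linear on a scale of order $1/\tau$ in $X$, although $U$ may move much farther. After rescaling by $\tau$, each factor of improvement in the error costs the same number of blocks, and a block costs only $O(1+\sqrt\tau)$ iterations.

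Blocks of equal steps give a constant-step version.

**Corollary 1.** *Let $\eta=c_1/(2r^2\chi^6)$ be constant. With finitely many perturbations of the same kind at predetermined times, RGD from any initialization satisfies, with probability at least $1-\delta$, the bound $\mathcal E_t\le L/K$ for all $t\ge C(r\chi)^{26}K\log(DK\chi/\delta)$.*

We add three observations.

- **Iteration count.** With $K=\kappa$, error $\epsilon\Delta$ is reached after $T_0+\lceil120\sqrt\kappa\log(1/\epsilon)\rceil$ iterations. For fixed $r$, $\chi$ and $\kappa$, the count is linear in the number of qubits. It does not involve $N$ or any initial overlap.
- **Optimality of the rate.** Let $\rho_0$ be pure and let $H$ have eigenvalues $0,1/\kappa,q,1$. For any predetermined steps, (5) gives $\mathcal E_t/\mathcal E_0\to\prod_{s\le t}(1-\eta_sq)^2$ as $\vartheta\to0$. By the extremal property of Chebyshev polynomials, this limit is at least $\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^{2t}$ for some $q\in[1/\kappa,1]$. For large $\kappa$, no predetermined sequence contracts uniformly with an exponent of larger order than $t/\sqrt\kappa$.
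- **Limitations.** Some perturbation is necessary, because the initial point may be a saddle. The polynomial factor in $T_0$ is large and has not been optimized. We assume exact gradients, as in [2, Theorem 3], and we count iterations, not gates. As classical eigensolvers, block Krylov methods [26] remain far more efficient.

## 4 Conclusion

We have extended the convergence theory of product-unitary VQE to all reference states and removed its dependence on depth. A constant step gives a rate linear in the gap on a sharp energy basin. Predetermined steps with tiny perturbations give a square-root dependence on the gap from every initialization. Two questions remain open here: the true dependence of $T_0$ on $r$ and $\chi$, and whether a single random initialization can replace the perturbations for mixed states.

## Appendix A: Proof of Lemma 1

Let $S_h=U_1\cdots U_{h-1}$ and $\rho=U\rho_0U^\dagger$. Since $(U_{h+1}\cdots U_N)^\dagger=U^\dagger S_{h+1}$, we have $\nabla_h=S_h^\dagger H\rho S_{h+1}$. Using $U_h=S_h^\dagger S_{h+1}$ gives
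$$
\operatorname{grad}_{U_h}g=\tfrac12S_h^\dagger[H,\rho]S_{h+1}.
$$
The polar factor is equivariant under left and right multiplication by unitaries. The new layer is therefore $S_h^\dagger\operatorname{polar}(I-\frac\mu2[H,\rho])S_{h+1}$.

The product of the new layers telescopes. Since $\frac\mu2U^\dagger[H,\rho]U=\eta\Omega/N$, it equals
$$
\operatorname{polar}\big(I-\tfrac\mu2[H,\rho]\big)^NU=U\operatorname{polar}(I-\eta\Omega/N)^N=Ue^{-\Theta}.
$$
The last equality uses $(1-\mathrm iy)/\sqrt{1+y^2}=e^{-\mathrm i\arctan y}$. ∎

## Appendix B: Proofs of Lemma 2 and Theorem 1

**Proof of Lemma 2.** Work in an eigenbasis $e_1,\dots,e_D$ of $W$. Let $d_m=w_m-w_{m+1}$ and $\varepsilon_m=\sum_{i\le m}(X_{ii}-x_i)$. Summation by parts gives $\varepsilon=\sum_md_m\varepsilon_m$.

Let $X^{(m)}$ act on $\bigwedge^m\mathbb C^D$ as the sum of $X$ over the $m$ factors. Its eigenvalues are the sums of $m$ of the $x_i$ with distinct indices. Hence $A=X^{(m)}-\sum_{i\le m}x_i$ satisfies $A\succeq0$ and $A^2\succeq(\Delta_m/\Gamma)A$.

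In the state $e_1\wedge\dots\wedge e_m$, the operator $A$ has mean $\varepsilon_m\ge0$ and variance $\sum_{i\le m<j}|X_{ij}|^2$. Therefore
$$
\sum_{i\le m<j}|X_{ij}|^2\ge\frac{\Delta_m}\Gamma\varepsilon_m-\varepsilon_m^2 .
$$
We have $(w_i-w_j)^2\ge\sum_{i\le m<j}d_m^2$, and $d_m\Delta_m/\Gamma\ge1/\kappa$ whenever $d_m>0$. It follows that
$$
\tfrac12\|\Omega\|_F^2=\sum_{i<j}(w_i-w_j)^2|X_{ij}|^2\ge\sum_m\Big(\frac{d_m\varepsilon_m}{\kappa}-(d_m\varepsilon_m)^2\Big)\ge\frac\varepsilon\kappa-\varepsilon^2 .\qquad∎
$$

**Proof of Theorem 1.** Let $X_s=e^{s\Theta}Xe^{-s\Theta}$ and $f(s)=\operatorname{tr}(WX_s)$. Then
$$
f'(0)=\operatorname{tr}(\Theta\Omega),\qquad f''(s)=\operatorname{tr}\big([W,\Theta][\Theta,X_s]\big)\le\|\Theta\|_F^2. \tag{9}
$$
The eigenvalues $\mathrm i\omega_k$ of $\Omega=[X-I/2,W-I/2]$ satisfy $|\omega_k|\le1/2$. Those of $\Theta$ are therefore $\mathrm ia_k\omega_k$ with $\eta(1-\eta^2/12)\le a_k\le\eta$. By (9) and Lemma 2,
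$$
f(1)-f(0)\le-\sum_ka_k\Big(1-\frac{a_k}2\Big)\omega_k^2\le-\frac\alpha2\|\Omega\|_F^2\le-\alpha\varepsilon\Big(\frac1\kappa-\varepsilon\Big).
$$
This is the first bound in (4). With $y_t=\mathcal E_t/\Delta<1$ and $a=\alpha/\kappa$, it reads $y_{t+1}\le y_t-ay_t(1-y_t)$. Hence
$$
\frac{y_{t+1}}{1-y_{t+1}}\le\frac{y_t}{1-y_t}\Big(1-\frac a{1+ay_t}\Big)\le\frac1{1+a}\cdot\frac{y_t}{1-y_t}.
$$
Iterating gives the second bound. ∎

## Appendix C: Proofs of Theorem 2 and Corollary 1

### Step 1: Curvature near a commuting matrix

Let $\mathcal B(X)$ be the block-diagonal part of $X$ with respect to the eigenspaces of $W$. It commutes with $W$ and satisfies $0\preceq\mathcal B(X)\preceq I$. Distinct eigenvalues of $W$ differ by at least $1/\chi$, so
$$
\|X-\mathcal B(X)\|_F\le\chi\|\Omega\|_F. \tag{10}
$$

For any $B$ with $0\preceq B\preceq I$ and $[B,W]=0$, define $\mathcal A_BZ=[B,[Z,W]]$. In a joint eigenbasis, where $B$ has eigenvalues $b_i$, this operator multiplies $Z_{ij}$ by
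$$
q_{ij}=(w_i-w_j)(b_j-b_i).
$$
It is self-adjoint, with spectrum in $[-\lambda(B),1]$, where $\lambda(B)=-\min_{i,j}q_{ij}\ge0$.

**Lemma 4.** *For $B=\mathcal B(X)$,*
$$
\frac{\varepsilon(X)-\sqrt r\|X-B\|_F}{r^2}\le\lambda(B)\le\varepsilon(X)+\sqrt r\|X-B\|_F .
$$

*Proof.* Let $b^\uparrow$ be the increasing rearrangement of $b$, and put $\varepsilon_B=\sum_iw_i(b_i-b_i^\uparrow)$. The Hoffman–Wielandt inequality [27] states that $\sum_i(b_i^\uparrow-x_i)^2\le\|X-B\|_F^2$. Since $\operatorname{tr}(WX)=\operatorname{tr}(WB)$, it gives $|\varepsilon_B-\varepsilon(X)|\le\sqrt r\|X-B\|_F$.

Exchanging $b_i$ and $b_j$ changes $\sum_kw_kb_k$ by $q_{ij}$, and the increasing order minimizes this sum. Hence $\lambda(B)\le\varepsilon_B$.

Conversely, $\varepsilon_B=\sum_{m\le r}d_m\sum_{i\le m}(b_i-b_i^\uparrow)$. The inner sum consists of at most $m$ differences $b_i-b_j$ with $i\le m<j$. Each satisfies $d_m(b_i-b_j)\le\lambda(B)$, because $0\le d_m\le w_i-w_j$. Hence $\varepsilon_B\le r^2\lambda(B)$. ∎

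### Step 2: A stable block is almost linear

In Steps 2–4, fix an $M$-stable block with total $\tau\le16K$. Let $F_t$ be the map given by its first $t$ steps, and let $F$ be the map of the whole block. The power series of $\operatorname{artanh}$ extends (3) holomorphically to complex matrices $X$ with $\|\eta[X,W]\|<1$.

**Lemma 5.** *Let $0\preceq B\preceq I$ commute with $W$, and suppose $\tau\lambda(B)\le1/4$. Define $\mathcal R_t$ by*
$$
\tau\big(F_t(B+Y/\tau)-B\big)=p_{0,t}(\mathcal A_B)Y+\mathcal R_t(Y).
$$
*On the complex ball $\|Y\|_F\le1/(200M)$, the left side is holomorphic and has norm at most $2\|Y\|_F$, and*
$$
\|\mathcal R_t(Y)\|_F\le100M\|Y\|_F^2. \tag{11}
$$
*For $\|Y\|_F\le1/(400M)$, the derivative satisfies*
$$
\|\mathcal R_t'(Y)\|\le400M\|Y\|_F. \tag{12}
$$

*Proof.* Write $\mathcal A=\mathcal A_B$ and consider one step from $X=B+Z$. Put $z=\|Z\|_F$ and $d=\|\eta\mathcal AZ\|_F$, and assume $\eta z\le1/10$. Then $\|\eta\Omega\|\le\eta z$, $\|\Theta\|\le2\eta z$ and $[\eta\Omega,B]=-\eta\mathcal AZ$.

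The Leibniz rule gives $\|[(\eta\Omega)^k,B]\|_F\le k(\eta z)^{k-1}d$. Applying this to the series $\Theta=\sum_{j\ge0}(\eta\Omega)^{2j+1}/((2j+1)N^{2j})$, we obtain
$$
\|[\Theta,X]+\eta\mathcal AZ\|_F\le\eta z(d+4z),\qquad \|[\Theta,X]\|_F\le1.1d+0.4z .
$$
The higher commutators in the expansion of $e^\Theta Xe^{-\Theta}$ contribute at most $4\eta z\|[\Theta,X]\|_F$. The step therefore maps
$$
Z\mapsto(I-\eta\mathcal A)Z+R,\qquad \|R\|_F\le6\eta z(d+z). \tag{13}
$$

Now start from $Z_0=Y/\tau$, with $z_0=\|Z_0\|_F$. Along the block,
$$
Z_t=p_{0,t}(\mathcal A)Z_0+\sum_{s\le t}p_{s,t}(\mathcal A)R_s. \tag{14}
$$
On $[-1/(4\tau),0]$ we have $|p_{s,t}|\le e^{1/4}<1.3$. Since $\|p_{s,t}\|_\infty\ge p_{s,t}(0)=1$, it follows that $\|p_{s,t}(\mathcal A)\|\le1.3\|p_{s,t}\|_\infty$.

We claim that $\|R_s\|_F\le72\eta_sz_0^2$ for all $s$. Suppose this holds for $s<t$. The matrix $(I-\eta_t\mathcal A)Z_{t-1}$ is (14) without its last term. By (6), both it and $Z_{t-1}$ have norm at most $1.3z_0+94M\tau z_0^2\le2z_0$.

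At step $t$ we thus have $z\le2z_0$, $d\le4z_0$ and $\eta_tz\le1/100$. Now (13) proves the claim for $s=t$, and also shows that every step stays in its domain of holomorphy. Substituting the claim into (14) gives (11) and the norm bound. Cauchy's estimate on discs of radius $\|Y\|_F$ gives (12). ∎

In particular, $F(B)=B$ and $F'(B)=p(\mathcal A_B)$. Since $q_{ij}=0$ whenever $w_i=w_j$, the operator $p_{0,t}(\mathcal A_B)$ preserves $\mathcal B(Y)$ and $\operatorname{tr}(WY)$.

### Step 3: A Lyapunov function for blocks

The energy need not decrease at a long step. We use instead
$$
\gamma(X)=\tau\|\Omega\|_F,\qquad u(X)=\tau\varepsilon(X)+\gamma(X)^2 .
$$

**Lemma 6.** *If $u(X)\le2\nu$, then $\tau\lambda(\mathcal B(X))\le1/4$, and*
$$
u(F(X))\le u(X)-\tfrac14\gamma(X)^2,\qquad \tau\varepsilon(F_t(X))\le u(X)/\nu\ \text{ for all }t. \tag{15}
$$

*Proof.* Let $B=\mathcal B(X)$, $Y=\tau(X-B)$ and $\gamma=\gamma(X)\le\sqrt{2\nu}$. For small $c_1$, (10) gives $\|Y\|_F\le\chi\gamma\le1/(400M)$. Lemma 4 gives $\tau\lambda(B)\le2\nu+\chi\sqrt{2r\nu}\le1/4$. Lemma 5 therefore applies, and
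$$
\tau\varepsilon(F_t(X))\le\tau\varepsilon(X)+100M\sqrt r\chi^2\gamma^2\le u(X)/\nu .
$$

Up to an additive constant, $u(B+Y/\tau)=\operatorname{tr}(WY)-\operatorname{tr}([Y,W]^2)$. This formula extends $u$ holomorphically. By Lemma 5, the increment $\psi(Y)=u(F(B+Y/\tau))-u(B+Y/\tau)$ satisfies $|\psi(Y)|\le105M\sqrt r\|Y\|_F^2$ on the ball of radius $1/(200M)$. Let $\psi_2$ be its quadratic Taylor term. Cauchy's estimates and the choice of $\nu$ give, for small $c_1$,
$$
|\psi(Y)-\psi_2(Y)|\le CM^2\sqrt r\,\|Y\|_F^3\le CM^2\sqrt r\chi^3\gamma^3\le\gamma^2/4. \tag{16}
$$

It remains to compute $\psi_2$. To first order, the commutator after $t$ steps has entries $p_{0,t}(q_{ij})\Omega_{ij}$. By (9), the second-order change of $\varepsilon$ at step $t$ is
$$
-\sum_{i,j}\Big(\eta_t-\frac{\eta_t^2q_{ij}}2\Big)p_{0,t-1}(q_{ij})^2|\Omega_{ij}|^2=-\sum_{i,j}\frac{p_{0,t-1}(q_{ij})^2-p_{0,t}(q_{ij})^2}{2q_{ij}}|\Omega_{ij}|^2 .
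$$
Quotients at $q_{ij}=0$ are understood as limits. Summing over $t$, multiplying by $\tau$ and adding the change of $\gamma^2$ gives
$$
\psi_2(Y)=-\tau^2\sum_{i,j}\frac{(1-p(q_{ij})^2)(1+2\tau q_{ij})}{2\tau q_{ij}}\,|\Omega_{ij}|^2 .
$$
For $q\ge0$ the fraction is at least $1$, by (6). For $-1/(4\tau)\le q<0$ it is at least $1/2$, because $p(q)\ge1+\tau|q|$. Hence $\psi_2(Y)\le-\gamma^2/2$, and (16) finishes the proof. ∎

### Step 4: Progress in one round

We compare two trajectories whose perturbations differ along an unstable direction. This coupling idea is due to Jin et al. [16].

**Lemma 7.** *Suppose a round starts from $X$ with $u(X)\le\nu$. With probability at least $1-D\zeta^{-1}(1+\sigma/4)^{1-J}$, it ends at a point where $u\le\max\{u(X)-\theta,\ \nu/64\}$.*

*Proof.* Let $X_0=e^{-\Xi}Xe^\Xi$ and $X_{j+1}=F(X_j)$. Put $\beta=\chi\sqrt\theta=c_2\sigma^{3/2}$, and note that $M^2\sigma\le1$.

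We have $\|X_0-X\|_F\le\zeta$. Since $e^\ell\ge D\ge r+1\ge2\sqrt r$, it follows that $u(X_0)\le u(X)+2\sqrt r\tau\zeta\le u(X)+\theta\le2\nu$. By Lemma 6, $u(X_j)$ is nonincreasing. This settles the case $u(X)\le\nu/128$.

Assume now that $u(X)>\nu/128$. Call $\Xi$ *bad* if $u(X_J)>u(X)-\theta$. We may assume that a bad $\Xi$ exists.

*Bad trajectories stay close to one matrix.* For a bad $\Xi$, (15) gives $\sum_{j<J}\gamma(X_j)^2\le8\theta$. In particular, $\gamma(X)\le\gamma(X_0)+\tau\zeta\le3\sqrt\theta$.

Let $B_0=\mathcal B(X)$, which does not depend on $\Xi$. Let $B_j=\mathcal B(X_j)$ for $j\ge1$, and put $Y_j=\tau(X_j-B_j)$. By Lemma 6, every $B_j$ satisfies the hypothesis of Lemma 5. By (10),
$$
\tau\|X-B_0\|_F\le3\beta,\qquad \sum_{j<J}\|Y_j\|_F^2\le24\beta^2. \tag{17}
$$

Take block-diagonal parts in Lemma 5 with base $B_j$. This gives $\tau\|B_{j+1}-B_j\|_F\le\|\mathcal B(Y_j)\|_F+100M\|Y_j\|_F^2$. Here $\mathcal B(Y_j)=0$ for $j\ge1$, and $\|\mathcal B(Y_0)\|_F\le\tau\zeta\le\beta^2$. Consequently,
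$$
\sum_{j<J}\tau\|B_{j+1}-B_j\|_F\le CM\beta^2\le\beta,\qquad \tau\|X_j-B_0\|_F\le6\beta\quad(j<J). \tag{18}
$$
Let $\mathcal P_j=p(\mathcal A_{B_j})=F'(B_j)$. These operators are self-adjoint and have norm at most $1.3$. By (12) and (18),
$$
\sum_{j<J}\|\mathcal P_{j+1}-\mathcal P_j\|\le CM^2\beta^2. \tag{19}
$$

*There is an unstable direction.* We have $\tau\varepsilon(X)\ge\nu/128-9\theta$. For small $c_2$, Lemma 4 and (17) give $\tau\lambda(B_0)\ge\sigma$.

In a joint eigenbasis of $B_0$ and $W$, choose $k,l$ with $q_{kl}=-\lambda(B_0)$, and put $\Xi_*=(e_ke_l^\dagger-e_le_k^\dagger)/\sqrt2$. Then $V_*=\tau[B_0,\Xi_*]$ has norm $\tau|b_k-b_l|\ge\sigma$. It is an eigenvector of $\mathcal P_0$ with eigenvalue $p(-\lambda(B_0))\ge1+\sigma$.

*Two bad trajectories separate.* Suppose that $\Xi$ and $\Xi+s\Xi_*$ are both bad, with $s\ne0$. Denote their trajectories by $X_j$ and $X_j'$, and let $V_j=\tau(X_j'-X_j)$. By (18), $\|V_j\|_F\le12\beta$ for $j<J$.

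The derivative of $e^{-\Xi}Xe^\Xi$ in the direction $\Xi_*$ is $[e^{-\Xi}Xe^\Xi,\int_0^1e^{-a\Xi}\Xi_*e^{a\Xi}\,da]$. Throughout the perturbation ball, it differs from $[B_0,\Xi_*]$ by at most $3\zeta+2\|X-B_0\|_F$. Hence $\|V_0/s-V_*\|_F\le9\beta$.

Thus $\|V_0\|_F\ge|s|\sigma/2$, and the sine of the angle between $V_0$ and $V_*$ is at most $9c_2\sqrt\sigma$. Define $a_j=\|\mathcal P_jV_j\|_F^2/\|V_j\|_F^2$. For small $c_2$,
$$
a_0\ge(1+\sigma)^2(1-81c_2^2\sigma)\ge1+\tfrac32\sigma .
$$

By (12), applied with base $B_j$,
$$
\|V_{j+1}-\mathcal P_jV_j\|_F\le\xi_j\|V_j\|_F,\qquad \xi_j=400M(\|Y_j\|_F+\|V_j\|_F)\le\sigma/12. \tag{20}
$$
We also need an identity. For a self-adjoint $\mathcal P$, a unit vector $v$ with $a=\|\mathcal Pv\|^2$, and $v'=\mathcal Pv+e$, expanding the squares gives
$$
\|\mathcal Pv'\|^2-a\|v'\|^2=\|(\mathcal P^2-a)v+\mathcal Pe\|^2-a\|e\|^2\ge-a\|e\|^2. \tag{21}
$$

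We show by induction that $a_j\ge1+\sigma$ for all $j<J$. Suppose this holds for all indices $i\le j$, where $j\le J-2$. By (20),
$$
\|V_{i+1}\|_F\ge(\sqrt{1+\sigma}-\sigma/12)\|V_i\|_F\ge(1+\sigma/4)\|V_i\|_F\qquad(i\le j).
$$
Geometric growth and the bound $\|V_j\|_F\le12\beta$ give $\sum_{i\le j}\|V_i\|_F^2\le C\beta^2/\sigma$. With (17), this yields $\sum_{i\le j}\xi_i^2\le CM^2\beta^2/\sigma$.

Apply (21) with $v=V_i/\|V_i\|_F$ and $v'=V_{i+1}/\|V_i\|_F$. Since $\|v'\|\ge1$ and $a_i\le2$, we obtain
$$
a_{i+1}\ge a_i-2\xi_i^2-3\|\mathcal P_{i+1}-\mathcal P_i\| .
$$
Summing and using (19) gives $a_{j+1}\ge a_0-CM^2\beta^2/\sigma\ge a_0-Cc_2^2\sigma\ge1+\sigma$. This completes the induction.

It follows that $12\beta\ge\|V_{J-1}\|_F\ge(1+\sigma/4)^{J-1}|s|\sigma/2$, and so $|s|\le(1+\sigma/4)^{1-J}$.

*The bad set is thin.* Every line parallel to $\Xi_*$ meets the bad set in a set of diameter at most $(1+\sigma/4)^{1-J}$. For a ball of radius $\zeta$ in dimension $D^2$, the volume of a central hyperplane section is at most $D/\zeta$ times the volume of the ball. Fubini's theorem gives the stated probability. ∎

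### Step 5: Conclusion of the proofs

**Proof of Theorem 2.** All blocks in (8) are $M$-stable. The ratio of consecutive totals lies in $[2,8]$, and the last total lies in $[2K,16K]$.

At every point, $\varepsilon\le r$ and $\|\Omega\|_F^2\le r$. The first block has $\tau\le\nu/(2r)$, so $u\le\nu$ initially.

Suppose the conclusion of Lemma 7 holds in every round. The $Q$ rounds of a block then reduce $u$ from at most $\nu$ to at most $\nu/64$. Passing to the next block multiplies $u$ by at most $64$. Hence $u\le\nu$ at the start of every round and at the start of the second phase.

By (7) and $r\le D$, the number of rounds, $D$ and $1/\zeta$ are each at most $e^{C\ell}$, with $C$ independent of $c_3$. Also $(1+\sigma/4)^{1-J}\le e^{-c_3\ell/5}$. For large $c_3$, a union bound over the first failing round shows that the failure probability is at most $e^{-\ell}\le\delta$.

In the second phase, (15) keeps $u\le\nu$ at block boundaries and gives $\varepsilon\le1/\tau\le1/(2K)$ at every iteration. This proves part 1.

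If $K\ge\kappa$, Lemma 2 now gives $\|\Omega\|_F^2\ge\varepsilon/K$. Thus $\gamma^2\ge\tau\varepsilon$ and $u\le2\gamma^2$. By (15), each block multiplies $u$ by at most $7/8$. A block has at most $16\sqrt K$ steps, so the second inequality in (15) yields
$$
\mathcal E_t\le\frac L{2K}\Big(\frac78\Big)^{\lfloor(t-T_0)/(16\sqrt K)\rfloor}\le\frac LK\exp\Big(-\frac{t-T_0}{120\sqrt K}\Big).
$$

Finally, $1/\sigma\le CM^4r^3\chi^6$, and therefore
$$
QJ\le C\ell r^2\chi^2\sigma^{-3}\le C\ell\,r^{11}\chi^{20}M^{12}. \tag{22}
$$
The lengths of the blocks in (8) sum to at most $C(\log(r/\nu)+\sqrt K)$. Multiplying this by (22) and using $M\le C\log^2(2K)$ gives the bound on $T_0$. ∎

**Proof of Corollary 1.** Take $M=1$ in (7), so that $\eta=\nu/(2r)$. Replace (8) by blocks of $1,4,16,\dots$ copies of $\eta$, stopping at the first total that is at least $2K$. The proof of part 1 applies unchanged. The block lengths sum to at most $CK/\eta\le CKr^2\chi^6$, and (22) gives the iteration count. ∎

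## Appendix D: Proof of Lemma 3

Let $R$ be the smallest power of two with $R\ge4\log_2n_*+8$. Juxtaposition denotes concatenation of blocks, and $\mathsf G_n$ is empty for $n<1$. For powers of two $m$ and angles $0<\vartheta<\pi/2$, define
$$
\mathsf C(1,\vartheta)=(\csc^2\vartheta),\qquad \mathsf C(2m,\vartheta)=\mathsf C(m,\tfrac\vartheta2)\ \widehat{\mathsf C}(m,\tfrac\pi2-\tfrac\vartheta2),\qquad \widehat{\mathsf C}(m,\vartheta)=\mathsf G_{m/R}\ \mathsf C(m,\vartheta).
$$
The hatted block is used only for $\vartheta\ge\pi/4$. With $\mathsf T_m=\widehat{\mathsf C}(m,\pi/4)$, put
$$
\mathsf A_1^\uparrow=\mathsf A_1^\downarrow=(1,1),\qquad \mathsf A_{2m}^\uparrow=\mathsf A_m^\uparrow\mathsf T_m\mathsf T_m,\qquad \mathsf A_{2m}^\downarrow=\mathsf T_m\mathsf T_m\mathsf A_m^\downarrow,\qquad \mathsf G_n=\mathsf A_n^\uparrow\mathsf A_n^\downarrow .
$$

The polynomial of an initial segment of a block is called a *head*, and that of a final segment a *tail*. A tail is *proper* if it omits the first step. All bounds below concern absolute values at $x=\sin^2\phi\in[0,1]$. Let
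$$
h=\sum_s\eta_s\|x\,p_{s,\mathrm{end}}(x)\|_\infty .
$$
We prove three statements simultaneously, by induction on the size parameter up to $n_*$.

**(a)** For $\mathsf C(m,\vartheta)$:

- $|p|\le|1-\sin^2(m\phi)\csc^2\vartheta|$;
- proper tails are at most $1$, and heads are at most $\max\{1,m^2x\csc^2\vartheta\}$;
- the length is at most $m(1+4\log_2m/R)$, and $0\le\tau-m^2\csc^2\vartheta\le2m^2/R^2$;
- $\operatorname{gain}\le2R^2m^2\csc^2\vartheta$.

**(b)** For $\widehat{\mathsf C}(m,\vartheta)$ with $\vartheta\ge\pi/4$:

- the bounds on $p$ and on heads in (a) hold;
- all tails are at most $1$, and all heads are at most $R^2/2$;
- $\operatorname{gain}\le3Rm^2+2R^2m^2\csc^2\vartheta$.

**(c)** For $\mathsf G_n$ with $n\ge1$:

- all heads and tails are at most $1$, and $|p|\le\min\{1,1/(4n^2x)\}^2$;
- the length is at most $8n$, and $2n^2\le\tau\le4n^2$;
- $h\le R$ and $\operatorname{gain}\le4R^2n^2$.

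We use one rule for concatenation. If the proper tails of $\mathsf u$ are at most $1$ and the heads of $\mathsf v$ are at most $A$, then
$$
\operatorname{gain}(\mathsf u\mathsf v)\le\max\{\operatorname{gain}(\mathsf u),\ A\,\tau(\mathsf u)+\operatorname{gain}(\mathsf v)\}. \tag{23}
$$

**Proof of (a).** The case $m=1$ is immediate. For $\mathsf C(2m,\vartheta)$, put $a=\csc^2(\vartheta/2)\ge2$ and $b=\sec^2(\vartheta/2)$. Then $a+b=ab=4\csc^2\vartheta$, and
$$
(1-a\sin^2m\phi)(1-b\sin^2m\phi)=1-\sin^2(2m\phi)\csc^2\vartheta .
$$
This gives the bound on $p$. The tail bound follows from (a) and (b) for the two parts. The length and total follow by addition, since $\mathsf G_{m/R}$ has length at most $8m/R$ and total at most $4m^2/R^2$.

The polynomial of the first part is bounded both by $\max\{1,am^2x\}$ and by $a-1=a/b$. A head of the second part is at most $\max\{1,bm^2x\}$. Every head of the concatenation is therefore at most $\max\{1,am^2x\}$, which suffices because $a\le4\csc^2\vartheta$.

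The first part has total at most $2am^2$. By (23), the gain is at most
$$
\max\{2R^2am^2,\ R^2am^2+3Rm^2+2R^2bm^2\}\le2R^2m^2(a+b)=2R^2(2m)^2\csc^2\vartheta .
$$

**Proof of (b).** The heads and tails of $\mathsf G_{m/R}$ are at most $1$, so the bounds on $p$ and on heads carry over from (a). Since $\csc^2\vartheta\le2$, we have $|p|\le1$ for $\mathsf C(m,\vartheta)$, which gives the tail bound.

The polynomial of $\mathsf G_{m/R}$ is at most $\min\{1,R^2/(4m^2x)\}$. This also holds when that block is empty, since then $m\le R/2$. Multiplying by $\max\{1,2m^2x\}$ bounds every head by $R^2/2$.

At times inside $\mathsf G_{m/R}$, the sum defining the gain is at most $4m^2$. At later times, the steps of $\mathsf G_{m/R}$ contribute at most $\tau(\mathsf G_{m/R})+2m^2h(\mathsf G_{m/R})\le3Rm^2$. The remaining steps contribute at most the gain in (a).

**Proof of (c).** The block $\mathsf T_m$ has polynomial at most $|\cos2m\phi|$, length at most $2m$, and total in $[2m^2,3m^2]$. Summing over the pieces of $\mathsf G_n$ gives its length and total. Its tails are at most $1$ by (b).

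The polynomials of $\mathsf A_n^\uparrow$ and $\mathsf A_n^\downarrow$ are at most
$$
\Big(\cos^2\phi\prod_{m=1,2,4,\dots,n/2}\cos2m\phi\Big)^2=\Big(\frac{\cos\phi\,\sin2n\phi}{2n\sin\phi}\Big)^2\le\min\Big\{1,\frac1{4n^2x}\Big\}. \tag{24}
$$
This gives the bound on $p$. A head ending inside a copy of $\mathsf T_m$ contains $\mathsf A_m^\uparrow$. It is therefore at most $\min\{1,1/(4m^2x)\}\max\{1,2m^2x\}\le1$. The remaining heads are products of factors bounded by $1$.

To bound $h$, apply (24) to the tails. The steps of $\mathsf A_n^\uparrow$ contribute at most $1/2$. Each pair $\mathsf T_m\mathsf T_m$ in $\mathsf A_n^\downarrow$ is followed by $\mathsf A_m^\downarrow$ and contributes at most $3/2$. The last two steps contribute at most $2$. Hence $h\le\frac32\log_2n+\frac52\le R$.

Finally, (23) and (b) give
$$
\operatorname{gain}(\mathsf G_n)\le\frac{R^2}2\cdot4n^2+(3R+4R^2)\frac{n^2}4\le4R^2n^2 .
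$$
This completes the induction.

**Stability.** By (c), the first two conditions in (6) hold with $M=2R^2$. Each piece of $\mathsf G_n$ occurs four times, so every step is at most $\tau/4$. For $x\le4/\tau$ we thus have $0\le p(x)\le e^{-\tau x}$. For $x\ge4/\tau$, (c) gives $|p(x)|\le(\tau x)^{-2}$. In both ranges $p(x)^2\le1/(1+2\tau x)$. ∎
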